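# Greedy Sparsity-Constrained Optimization for Arbitrary Convex Losses on Random and Smoothed Designs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for matching the best $s$-sparse value of a cost function typically require bounded restricted curvature, or else a support that grows with the norm of the optimum and with the accuracy. We show that randomness in the design removes these requirements. We consider costs, bounded below, that are sums of convex losses of linear measurements and convex penalties on single coordinates. Our greedy algorithm, Conic Support Pursuit (CoSP), solves polynomially many convex programs and matches the best $s$-sparse value up to the accuracy of those programs. Suppose the $m\times n$ design is any matrix with entries in $[-1,1]$, perturbed by Gaussian noise of variance $\sigma^2$. Then with high probability the output has $O(s^2(\sigma^{-2}+\log mn)\log mn)$ nonzero entries, simultaneously for all such costs. The losses may be nonsmooth, may encode hard constraints, and may be chosen after the design is revealed. Similar bounds hold for other designs with independent rows whose features cannot be predicted from a few others. Under a published hardness conjecture for sparse PCA, the exponent of $s$ is optimal, already for least absolute deviations with a standard Gaussian design.**

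## I. Introduction

Feature selection, compressive sensing, and the search for sparse solutions of linear inequalities all lead to the problem

$$f_s^\star=\inf\{f(\mathbf x):\ \|\mathbf x\|_0\le s\} \tag{1}$$

for a convex cost $f$ on $\mathbb R^n$. An efficient algorithm is usually allowed $k\ge s$ nonzero entries and is asked to reach the value $f_s^\star$. Some assumption is needed even for this. On worst-case data, $k=s\,2^{\log^{1-\delta}n}$ is out of reach for every $\delta>0$ under standard complexity assumptions, already for least squares [4]; see also [5].

For least squares, a random design is assumption enough. Bahmani, Boufounos, and Raj [1] sought a comparable theory for other costs, with generalized linear models as the motivating case. Their algorithm GraSP, an extension of CoSaMP [3], is accurate under the Stable Hessian Property (SHP), which bounds the condition number of small principal submatrices of the Hessian at every sparse point. They left statistical settings and nonsmooth costs for future work. Related analyses assume a global restricted condition number $\kappa$ [6, 7]. The best resulting bound is $k=O(\kappa s)$ [8], and a form of the Small-Set Expansion Hypothesis excludes any smaller power of $\kappa$ [9].

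These conditions fail for many standard costs, however good the design. Take the logistic loss with a Gaussian design and move to infinity along a coordinate axis. A single observation comes to dominate the Hessian, so the normalized Hessian tends to rank one and no SHP constant is finite. The hinge, quantile, and absolute losses are piecewise linear. They also violate the condition proposed for nonsmooth costs in [2], which compares the linearization error with a quadratic from both sides.

Guarantees without curvature depend instead on the size of a competitor $\mathbf x^\star$. For smooth or Lipschitz costs, the support in [6] is proportional to $\|\mathbf x^\star\|_1^2$ and polynomial in the inverse accuracy $1/\varepsilon$. For the logistic loss on $m$ bounded observations, [10] reaches $(1+\delta)f(\mathbf x^\star)+\varepsilon$ with $O(\|\mathbf x^\star\|_1^2(\delta^{-1}+\log(m/\varepsilon)))$ nonzero entries. Neither bound is controlled by $s$. Statistical analyses of nonsmooth losses, such as [11], concern a neighborhood of a population optimum rather than the value (1).

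This paper shows that a slightly random design is enough for every convex loss. In the smoothed model of Spielman and Teng [12], and for many random designs, our algorithm reaches $f_s^\star$ with about $s^2$ nonzero entries. The bound does not depend on the losses, the responses, the norm of the optimum, or the accuracy. To our knowledge, no bound of this kind was previously known even for standard Gaussian designs. We also show that the square is necessary under the negative-spike sparse PCA conjecture of [13], which is also studied in [14]. Under that conjecture, Gaussian designs with arbitrary responses separate the two basic regression losses: the squared loss needs $O(s)$ nonzero entries, while the absolute loss needs $s^{2-o(1)}$.

The main idea is that several different points of low cost certify a region in which the cost can be controlled, without any derivative bound. Hence the greedy step either finds a correct coordinate or finds enough competing solutions to build a sparse point of equally low cost.

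Several of the tools are known. Splitting $\{\|\mathbf x\|_1\le s\|\mathbf x\|_\infty\}$ into convex pieces is used in [14], and in a related form in [16]. For least squares, [14, 15] exploit the fact that a few approximate dependencies can involve only a few important coordinates. We also use the perspective relaxation [17], a rounding walk of the kind developed in discrepancy theory [18, 19], and Maurey's sampling argument [20].

Section II sets up the problem. Section III gives the algorithm, the condition on the design, and the theorems. Section IV discusses their scope. All proofs are in the appendix.

## II. Problem Formulation

*Notation:* We write $[n]=\{1,\dots,n\}$ and assume $m,n\ge2$. Logarithms are natural. The restriction of a vector $\mathbf x$ to $\mathcal J$ is $\mathbf x|_{\mathcal J}$. The submatrix of $\mathbf M$ with rows $\mathcal R$ and columns $\mathcal J$ is $\mathbf M_{\mathcal R,\mathcal J}$, and $\mathbf M_{\mathcal R,:}$ keeps all columns. For a matrix, $\|\mathbf M\|_1$ is the sum of the absolute values of all entries and $\|\mathbf M\|_{\max}$ is the largest of them.

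*Cost functions:* Let $\mathbf A\in\mathbb R^{m\times n}$ have rows $\mathbf a_j^{\mathrm T}$. We call

$$f(\mathbf x)=\sum_{j=1}^m\phi_j(\mathbf a_j^{\mathrm T}\mathbf x)+\sum_{i=1}^n\psi_i(x_i) \tag{2}$$

*admissible* if the functions $\phi_j,\psi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ are convex, $\psi_i(0)=0$, $f$ is bounded below, and $f_s^\star<\infty$. Responses and observation weights are part of the $\phi_j$. The class includes logistic, Poisson, hinge, and quantile regression, with or without ridge penalties and box constraints containing the origin. It also includes systems of linear inequalities. A rescaling of $\mathbf A$ can be absorbed in the $\phi_j$, so the algorithm assumes $\|\mathbf A\|_{\max}\le1$.

For $\boldsymbol\nu\in(0,1]^n$ define the relaxed cost

$$F(\mathbf x,\boldsymbol\nu)=\sum_j\phi_j(\mathbf a_j^{\mathrm T}\mathbf x)+\sum_i\nu_i\,\psi_i(x_i/\nu_i).$$

Each term is jointly convex in $(\mathbf x,\boldsymbol\nu)$. Because $\psi_i(0)=0$, each term is also nonincreasing in $\nu_i$, and so $F(\mathbf x,\boldsymbol\nu)\ge f(\mathbf x)$. Without penalties $F=f$, and $\boldsymbol\nu$ can be ignored throughout.

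*Computation:* As in [1], convex minimization is a subroutine. We assume that it returns a point satisfying the explicit constraints whose value is at most the infimum plus $\varepsilon$. For polyhedral $\phi_j$ and $\psi_i$ the subproblems are linear programs, and we may take $\varepsilon=0$. All other work is counted in real arithmetic operations, including elementary functions and evaluations of $\phi_j$ and $\psi_i$.

## III. Conic Support Pursuit (CoSP) Algorithm

*Algorithm Description:* CoSP grows a set $\mathcal T$ of coordinates over $s$ iterations. It scores each $i\notin\mathcal T$ by the best cost attainable when $i$ carries at least a $1/s$ share of the $\ell_1$-norm outside $\mathcal T$:

$$\min\ F(\mathbf x,\boldsymbol\nu)\quad\text{s.t.}\quad\|\mathbf x|_{\mathcal T^c}\|_1\le s|x_i|,\quad\boldsymbol\nu\in[1/n,1]^n,\quad\|\boldsymbol\nu|_{\mathcal T^c}\|_1\le s+1. \tag{3}$$

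This is a pair of convex programs, one for each sign of $x_i$. Let $(\mathbf z^i,\boldsymbol\nu^i)$ be the computed solution and $F_i$ its value. The $N=34qs$ coordinates with the smallest scores join $\mathcal T$, where $q$ is an integer parameter. If $n<sN$, we simply minimize $f$ over $\mathbb R^n$ instead.

Before the selected coordinates join $\mathcal T$, their solutions $\mathbf z^i$, which may be dense, are *merged* into one candidate. The merge step averages a suitable subset of them and rounds the average to a sparse vector without exceeding the largest selected score. It is deterministic and is specified in Lemmas 1–3.

```
Algorithm 1: The CoSP algorithm
input : A, f, s, an integer q ≥ 1, and τ in (0,1]
output: x̂
initialize:              T = ∅
repeat s times
    score coordinates:   solve (3) for every i outside T
    select:              Ω = the 34qs indices with smallest F_i
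    merge:               if all F_i, i in Ω, are finite, store
                         the candidate given by Lemma 3
    extend support:      T = T ∪ Ω
minimize over support:   store a minimizer of f subject to supp(x) ⊆ T
return the stored candidate of least cost
```

*Conditions on the Design:* The analysis uses one deterministic property of $\mathbf A$, which makes no reference to the losses.

**Definition 1.** The matrix $\mathbf A$ has the *Hereditary Dispersion Property* of order $s$ with parameters $(q,r,\tau)$, or $(q,r,\tau)$-HDP, if

$$\|\mathbf A_{\mathcal R,:}\mathbf W\|_1\ge\tau qr \tag{4}$$

for every $\mathcal R\subseteq[m]$ with $|\mathcal R|=r$, all disjoint $\mathcal I,\mathcal T\subseteq[n]$ with $|\mathcal I|=q$ and $|\mathcal T|\le34qs^2$, and every $\mathbf W\in\mathbb R^{n\times q}$ such that $\mathbf W_{\mathcal I,:}$ is the identity and $\|\mathbf W_{\mathcal T^c,:}\|_1\le8sq$.

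*Remark.* A cost can ignore any rows it likes, so a useful condition should pass to subsets of rows. A restricted eigenvalue bound does not: among many Gaussian rows, one can select those nearly orthogonal to a given sparse vector. The HDP asks less. It forbids only that $q$ features be *simultaneously* predictable from the others on the same $r$ rows. For random designs this holds with $q$ logarithmic in $m$.

**Definition 2.** A random vector $\mathbf a\in\mathbb R^n$ is *$(\sigma,p)$-unpredictable at order $k$* if the following holds for every $i$ and every $\mathcal J\subseteq[n]\setminus\{i\}$ with $|\mathcal J|<k$. Almost surely, the conditional law of $a_i$ given $\mathbf a|_{\mathcal J}$ gives mass at most $1-p$ to every open interval of length $2\sigma$.

*Performance Guarantees:* The cost guarantee holds for every design. Only the sparsity bound uses the HDP.

**Theorem 1.** *Let $\|\mathbf A\|_{\max}\le1$ and let $f$ be admissible. CoSP solves at most $2sn+1$ convex programs, performs $\mathrm{poly}(m,n)$ further operations, and returns $\widehat{\mathbf x}$ with*

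$$f(\widehat{\mathbf x})\le f_s^\star+\varepsilon .$$

*If $\mathbf A$ has the $(q,r,\tau)$-HDP of order $s$, then also*

$$\|\widehat{\mathbf x}\|_0\le34qs^2+2r+6912\,(s/\tau)^2\log(2m). \tag{5}$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\sigma,p\in(0,1]$ and*

$$k=\frac{C\,s^2\log(mn)}{\sigma^2p^3}.$$

*Suppose that the rows of $\mathbf A$ are independent and $(\sigma,p)$-unpredictable at order $k$. Set $q=\lceil32p^{-1}\log m\rceil$ and $\tau=\sigma p/6$. Then, with probability at least $1-(mn)^{-s^2}-\Pr(\|\mathbf A\|_{\max}>1)$, for all admissible costs simultaneously, CoSP returns $\widehat{\mathbf x}$ with*

$$f(\widehat{\mathbf x})\le f_s^\star+\varepsilon\qquad\text{and}\qquad\|\widehat{\mathbf x}\|_0\le k. \tag{6}$$

**Corollary 1.** *There is an absolute constant $C'$ such that, in each case below, with probability at least $1-2/(mn)$, CoSP applied to a rescaling of $\mathbf A$ achieves (6) for all admissible costs.*

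1. *The matrix $\mathbf A$ is any fixed matrix with entries in $[-1,1]$ plus independent $N(0,\sigma^2)$ noise, and $k=C's^2(\sigma^{-2}+\log mn)\log mn$.*
2. *The rows are independent $N(\mathbf 0,\boldsymbol\Sigma)$ with $\Sigma_{ii}\le1$, all principal submatrices of $\boldsymbol\Sigma$ of order at most $k$ have eigenvalues at least $\sigma^2$, and $k=C's^2\sigma^{-2}\log^2(mn)$.*
3. *The matrix $\mathbf A$ is any fixed $\pm1$ matrix with its signs flipped independently with probability $p\le1/2$, and $k=C's^2p^{-3}\log(mn)$.*

*Remark.* No model for the responses is assumed, and the losses may depend arbitrarily on $\mathbf A$. For example, with a typical Gaussian $\mathbf A$, the following holds for every $\mathbf b$: if $\mathbf A\mathbf x\le\mathbf b$ has an $s$-sparse solution, then CoSP finds an exact solution with $O(s^2\log^2mn)$ nonzero entries. Also, if an $s$-sparse $\mathbf x^\star$ is the unique minimizer of $f$ among $k$-sparse vectors, then (6) with $\varepsilon=0$ forces $\widehat{\mathbf x}=\mathbf x^\star$.

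The lower bound uses a special case of the sparse PCA assumption of Buhai, Ding, and Tiegel, who support it with low-degree and statistical query lower bounds.

**Conjecture 1** ([13]). *Fix $\delta\in(0,0.1]$. Let $n\ge s$ and $h=o(\min\{n,s^{2-\delta}\})$. Draw $\mathbf x^\star$ uniformly from the vectors in $\{0,\pm1\}^n$ with $s$ nonzero entries, and put $\mathbf u=(-1,\mathbf x^\star)$. No polynomial-time algorithm distinguishes, with success probability $1-o(1)$, between $h$ independent samples of $N(\mathbf 0,\mathbf I_{n+1})$ and $h$ independent samples of $N(\mathbf 0,\mathbf I_{n+1}-\mathbf u\mathbf u^{\mathrm T}/(s+2))$.*

**Theorem 3.** *Assume Conjecture 1 and fix $\gamma\in(0,0.1]$. There are dimensions $m,n$, polynomial in $s$, for which no polynomial-time algorithm does the following as $s\to\infty$. For a $1-o(1)$ fraction of standard Gaussian matrices $\mathbf A$ and for every $\mathbf y\in\mathbb R^m$, it returns with probability $1-o(1)$ a vector $\widehat{\mathbf x}$ with*

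$$\|\widehat{\mathbf x}\|_0\le s^{2-\gamma}\qquad\text{and}\qquad\|\mathbf A\widehat{\mathbf x}-\mathbf y\|_1\le\min_{\|\mathbf x\|_0\le s}\|\mathbf A\mathbf x-\mathbf y\|_1+1 .$$

*Remark.* On the same designs, Corollary 1 gives $O(s^2\log^2s)$ nonzero entries with no additive error. These designs have bounded restricted condition number at order $O(s)$, so for the squared loss $O(s)$ nonzero entries suffice [7, 8].

## IV. Discussion

For costs of the form (2), the curvature conditions used in sparsity-constrained optimization can be replaced by a condition on the design alone, and a small random perturbation enforces that condition. The price is a support of order $s^2$, up to logarithms and the noise level. Under Conjecture 1, this price is unavoidable once nonsmooth losses are admitted. On any design, $f(\widehat{\mathbf x})-\varepsilon$ is a certified lower bound on the best-subset value, and the sparsity achieved can be read off the output.

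The structure in (2) is essential. If $\mathbf A$ has full column rank, every convex function of $\mathbf x$ is a convex function of $\mathbf A\mathbf x$, so arbitrary nonseparable losses would bring back worst-case hardness.

For well-conditioned costs, the methods of [1, 7, 8] are cheaper and return sparser vectors. We have not optimized constants, and we do not claim that the dependence on $\sigma$, $p$, or the logarithms is optimal. It remains open which particular losses admit nearly linear support, and whether the results extend to multiclass losses.

## Appendix

Two propositions supply the rounding procedure and the convexity inequality. Three lemmas then construct the merge step, after which we prove the theorems.

**Proposition 1.** *Let $\mathbf D\in[-1,1]^{m\times n}$, let $\boldsymbol\omega\in[0,1]^n$ satisfy $\|\boldsymbol\omega\|_1\le P$ with $P>0$, and let $E\subseteq\mathbb R^n$ be a subspace of codimension at most $d$. With $\mathrm{poly}(m,n)$ operations one can find $\boldsymbol\omega'\in[0,1]^n\cap(\boldsymbol\omega+E)$ that has at most $2d$ entries in $(0,1)$ and satisfies*

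$$\|\mathbf D(\boldsymbol\omega'-\boldsymbol\omega)\|_\infty\le\sqrt{12P\log(2m)} .$$

*Proof:* Let $\mathbf d_1,\dots,\mathbf d_{2m}$ be the rows of $\mathbf D$ and their negatives. Put $\lambda=\sqrt{\log(2m)/(3P)}$ and

$$\Psi(\mathbf x)=\log\sum_{j=1}^{2m}e^{\lambda\mathbf d_j^{\mathrm T}(\mathbf x-\boldsymbol\omega)}+3\lambda^2\sum_ix_i(1-x_i).$$

Then $\Psi(\boldsymbol\omega)\le2\log(2m)$, and $\Psi(\mathbf x)\ge\lambda\|\mathbf D(\mathbf x-\boldsymbol\omega)\|_\infty\ge0$ on the cube.

Start at $\mathbf x=\boldsymbol\omega$, and suppose that $\mathcal J=\{i:0<x_i<1\}$ has more than $2d$ elements. The vectors of $E$ supported on $\mathcal J$ form a space of dimension greater than $|\mathcal J|/2$. Let $\kappa_j$ be probabilities proportional to $e^{\lambda\mathbf d_j^{\mathrm T}(\mathbf x-\boldsymbol\omega)}$. As $\mathbf u$ ranges over an orthonormal basis of that space, the quantities $\sum_j\kappa_j(\mathbf d_j^{\mathrm T}\mathbf u)^2$ sum to at most $|\mathcal J|$. Choose a basis vector for which this quantity is at most $2$, with its sign chosen so that $\nabla\Psi(\mathbf x)^{\mathrm T}\mathbf u\le0$.

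For $0\le\alpha\le1/(\lambda\sqrt n)$ we have $|\lambda\alpha\mathbf d_j^{\mathrm T}\mathbf u|\le1$. The inequalities $e^y\le1+y+y^2$ for $|y|\le1$ and $\log(1+y)\le y$ give

$$\Psi(\mathbf x+\alpha\mathbf u)\le\Psi(\mathbf x)+\alpha\nabla\Psi(\mathbf x)^{\mathrm T}\mathbf u+2\lambda^2\alpha^2-3\lambda^2\alpha^2\le\Psi(\mathbf x)-\lambda^2\alpha^2 .$$

Take the largest such $\alpha$ that keeps the point in the cube, and repeat. No step increases $\Psi$, and each step either shrinks $\mathcal J$ or lowers $\Psi$ by at least $1/n$. The walk therefore stops within $n+2n\log(2m)$ steps. At its endpoint $\boldsymbol\omega'$ we have $|\mathcal J|\le2d$ and $\lambda\|\mathbf D(\boldsymbol\omega'-\boldsymbol\omega)\|_\infty\le2\log(2m)$. ■

**Proposition 2.** *Given real numbers $u,\beta_1,\dots,\beta_q$, let $\mu=u+\frac1{2q}\sum_l\beta_l$ and $w=\frac1{2q}\sum_l|\beta_l|$. Every convex $\phi:\mathbb R\to\mathbb R\cup\{+\infty\}$ satisfies*

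$$\frac{\phi(\mu+w)+\phi(\mu-w)}2\le\frac{\phi(u)}2+\frac1{2q}\sum_l\phi(u+\beta_l).$$

*Proof:* The point $\mu+w$ is the average of the numbers $u+\max\{\beta_l,0\}$, and $\mu-w$ is the average of the numbers $u+\min\{\beta_l,0\}$. Apply Jensen's inequality to both and add. For each $l$, the two numbers are $u$ and $u+\beta_l$ in some order. ■

For the next three lemmas, fix an iteration with current set $\mathcal T$ and selected set $\Omega\subseteq\mathcal T^c$, and suppose that $\Gamma=\max_{i\in\Omega}F_i$ is finite. Put $\rho_i=\|\mathbf z^i|_{\mathcal T^c}\|_1$. Let $o\in\Omega$ minimize $\rho_i$, and write $\rho=\rho_o$ and $\theta=\rho/(2s)$. Every construction below takes polynomially many operations.

**Lemma 1.** *If $\rho>0$, one can find $\mathcal I\subseteq\Omega$ with $|\mathcal I|=q$ and a matrix $\mathbf V$ with columns $\mathbf v^l$, $l\in\mathcal I$, such that:*

1. *the point $\mathbf z^o+\theta\mathbf v^l$ lies on the segment from $\mathbf z^o$ to $\mathbf z^l$;*
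2. *$\|\mathbf v^l|_{\mathcal T^c}\|_1\le4s$;*
3. *the matrix $\mathbf G=\mathbf V_{\mathcal I,:}$ is invertible, and $\|\mathbf c^{\mathrm T}\mathbf G^{-1}\|_1\le2\|\mathbf c\|_1$ for all $\mathbf c$.*

*Proof:* Let $\Omega'=\{l\in\Omega:|z^o_l|\le\theta\}$. At most $2s$ indices of $\Omega$ are excluded, so $|\Omega'|\ge32qs$. For $l\in\Omega'$, the first constraint in (3) gives

$$|z^l_l-z^o_l|\ge\frac{\rho_l}s-\frac\rho{2s}\ge\frac{\rho_l}{2s}\ge\theta .$$

Define $\mathbf v^l=(\mathbf z^l-\mathbf z^o)/|z^l_l-z^o_l|$. Then $|v^l_l|=1$ and the first claim holds. The second follows from $\|(\mathbf z^l-\mathbf z^o)|_{\mathcal T^c}\|_1\le2\rho_l$.

For $\mathcal J\subseteq\Omega'$, let $e(\mathcal J)$ be the average of $|v^l_i|$ over ordered pairs of distinct $i,l\in\mathcal J$. Then

$$e(\Omega')\le\frac{4s-1}{32qs-1}\le\frac1{8q}.$$

When $|\mathcal J|\ge3$, the number $e(\mathcal J)$ is the mean of $e(\mathcal J\setminus\{i\})$ over $i\in\mathcal J$. We can therefore delete indices one at a time, without increasing $e$, until $|\mathcal J|=2q$. At that point the sum of $|v^l_i|$ over distinct $i,l\in\mathcal J$ is at most $q/2$. Hence at least $q$ indices $i\in\mathcal J$ satisfy $\sum_{l\in\mathcal J\setminus\{i\}}|v^l_i|\le1/2$. Let $\mathcal I$ consist of $q$ of them.

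Each row of $\mathbf G$ now has a diagonal entry of magnitude $1$ and off-diagonal magnitudes summing to at most $1/2$. Thus $\|\mathbf c^{\mathrm T}\mathbf G\|_1\ge\|\mathbf c\|_1/2$ for all $\mathbf c$, which is the third claim. ■

**Lemma 2.** *Suppose $\rho>0$, and define*

$$\bar{\mathbf x}=\mathbf z^o+\frac\theta{2q}\sum_{l\in\mathcal I}\mathbf v^l,\qquad w_j=\frac\theta{2q}\|\mathbf a_j^{\mathrm T}\mathbf V\|_1,\qquad\mathcal R=\Big\{j:w_j<\frac{\rho\tau}{8s}\Big\}.$$

*Then $\|\bar{\mathbf x}|_{\mathcal T^c}\|_1\le2\rho$, and one can find $\bar{\boldsymbol\nu}\in[1/n,1]^n$ with $\|\bar{\boldsymbol\nu}|_{\mathcal T^c}\|_1\le s+1$ such that*

$$\sum_j\frac{\phi_j(\mathbf a_j^{\mathrm T}\bar{\mathbf x}+w_j)+\phi_j(\mathbf a_j^{\mathrm T}\bar{\mathbf x}-w_j)}2+\sum_i\bar\nu_i\psi_i(\bar x_i/\bar\nu_i)\le\Gamma. \tag{7}$$

*If $\mathbf A$ has the $(q,r,\tau)$-HDP, then $|\mathcal R|<r$.*

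*Proof:* By Lemma 1, $\|\bar{\mathbf x}|_{\mathcal T^c}\|_1\le\rho+2s\theta=2\rho$.

Each $\mathbf z^o+\theta\mathbf v^l$ is a convex combination of $\mathbf z^o$ and $\mathbf z^l$. Let $\widetilde{\boldsymbol\nu}^l$ be the same combination of $\boldsymbol\nu^o$ and $\boldsymbol\nu^l$, and put $\bar{\boldsymbol\nu}=\frac12\boldsymbol\nu^o+\frac1{2q}\sum_l\widetilde{\boldsymbol\nu}^l$. This vector inherits the constraints on $\boldsymbol\nu$ in (3). Convexity of $F$ gives

$$\frac12F(\mathbf z^o,\boldsymbol\nu^o)+\frac1{2q}\sum_lF(\mathbf z^o+\theta\mathbf v^l,\widetilde{\boldsymbol\nu}^l)\le\Gamma .$$

Bound the loss terms from below by Proposition 2, with $u=\mathbf a_j^{\mathrm T}\mathbf z^o$ and $\beta_l=\theta\mathbf a_j^{\mathrm T}\mathbf v^l$. Bound the penalty terms from below by Jensen's inequality. This proves (7).

Finally, let $\mathbf W=\mathbf V\mathbf G^{-1}$. Then $\mathbf W_{\mathcal I,:}$ is the identity, and Lemma 1 applied row by row gives $\|\mathbf W_{\mathcal T^c,:}\|_1\le2\|\mathbf V_{\mathcal T^c,:}\|_1\le8sq$. For $j\in\mathcal R$,

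$$\|\mathbf a_j^{\mathrm T}\mathbf W\|_1\le2\|\mathbf a_j^{\mathrm T}\mathbf V\|_1=4qw_j/\theta<\tau q .$$

Since $\mathcal I\cap\mathcal T=\emptyset$ and $|\mathcal T|\le34qs^2$, any $r$ such rows would violate (4). ■

**Lemma 3** (Merge Step). *One can find $\mathbf x$ with $f(\mathbf x)\le\Gamma$. If $\mathbf A$ has the $(q,r,\tau)$-HDP, this vector satisfies*

$$\|\mathbf x\|_0\le|\mathcal T|+2r+2+6912\,(s/\tau)^2\log(2m).$$

*Proof:* If $\rho=0$, take $\mathbf x=\mathbf z^o$, which is supported on $\mathcal T$ and has $f(\mathbf z^o)\le F_o\le\Gamma$. Otherwise apply Lemma 2, and set $K=(48s/\tau)^2\log(2m)$ and $\eta=\rho/K$. For $i\notin\mathcal T$ define

$$\omega_i=\min\big\{1,\max\{\bar\nu_i,|\bar x_i|/\eta\}\big\},\qquad b_i=\bar x_i/\omega_i .$$

Then

$$\sum_{i\notin\mathcal T}\omega_i\le s+1+2K\le3K. \tag{8}$$

Let $\mathcal J=\{i\notin\mathcal T:\omega_i<1\}$, so that $|b_i|\le\eta$ on $\mathcal J$. To each $\boldsymbol\omega'\in[0,1]^{\mathcal J}$ associate the vector $\mathbf x$ with $x_i=\omega_i'b_i$ on $\mathcal J$ and $x_i=\bar x_i$ elsewhere.

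All terms of (7) are finite. Let $c_j$ be the slope of the chord of $\phi_j$ between $\mathbf a_j^{\mathrm T}\bar{\mathbf x}-w_j$ and $\mathbf a_j^{\mathrm T}\bar{\mathbf x}+w_j$, with $c_j=0$ if $w_j=0$. Since $\omega_i\ge\bar\nu_i$, we also have

$$\omega_i\psi_i(b_i)\le\bar\nu_i\psi_i(\bar x_i/\bar\nu_i)<\infty\qquad(i\in\mathcal J). \tag{9}$$

Impose the following $|\mathcal R|+2$ homogeneous linear equations on $\boldsymbol\omega'-\boldsymbol\omega|_{\mathcal J}$:

$$\mathbf a_j^{\mathrm T}(\mathbf x-\bar{\mathbf x})=0\quad(j\in\mathcal R),\qquad\sum_{i\in\mathcal J}(\omega_i'-\omega_i)=0, \tag{10}$$

$$\sum_jc_j\mathbf a_j^{\mathrm T}(\mathbf x-\bar{\mathbf x})+\sum_{i\in\mathcal J}(\omega_i'-\omega_i)\psi_i(b_i)=0. \tag{11}$$

Apply Proposition 1 to the subspace they define, with $D_{ji}=A_{ji}b_i/\eta$ for $i\in\mathcal J$ and $P=3K$. The resulting $\mathbf x$ obeys

$$\|\mathbf A(\mathbf x-\bar{\mathbf x})\|_\infty\le6\eta\sqrt{K\log(2m)}=\frac{\rho\tau}{8s}.$$

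Together with (10), this gives $|\mathbf a_j^{\mathrm T}(\mathbf x-\bar{\mathbf x})|\le w_j$ for every row $j$.

A convex function lies below its chord, so

$$\phi_j(\mathbf a_j^{\mathrm T}\mathbf x)\le\frac{\phi_j(\mathbf a_j^{\mathrm T}\bar{\mathbf x}+w_j)+\phi_j(\mathbf a_j^{\mathrm T}\bar{\mathbf x}-w_j)}2+c_j\mathbf a_j^{\mathrm T}(\mathbf x-\bar{\mathbf x}).$$

Similarly, $\psi_i(x_i)\le\omega_i'\psi_i(b_i)$ for $i\in\mathcal J$, and $\psi_i(x_i)\le\bar\nu_i\psi_i(\bar x_i/\bar\nu_i)$ for $i\notin\mathcal J$. Summing these bounds and using (11), (9), and (7) gives $f(\mathbf x)\le\Gamma$.

A nonzero entry of $\mathbf x$ outside $\mathcal T$ has $\omega_i=1$, or $\omega_i'=1$, or $0<\omega_i'<1$. By (8) and (10), at most $3K$ entries are of the first two kinds. By Proposition 1, at most $2|\mathcal R|+4$ are of the third kind. Under the HDP, $2|\mathcal R|+4\le2r+2$. ■

*Proof of Theorem 1:* The case $n<sN$ is immediate, so assume $n\ge sN$. The count of operations follows from the constructions above. Every merge step has $|\mathcal T|\le(s-1)N\le34qs^2-2$, and the last candidate has at most $34qs^2$ nonzero entries. Under the HDP, Lemma 3 therefore gives (5) for every candidate.

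Now let $\mathbf x^\star$ be any $s$-sparse vector of finite cost, with support $\mathcal S$. If the final set $\mathcal T$ contains $\mathcal S$, the last candidate has cost at most $f(\mathbf x^\star)+\varepsilon$.

Otherwise, since the $s$ selected sets are disjoint, some iteration has $\mathcal S\not\subseteq\mathcal T$ and $\Omega\cap\mathcal S=\emptyset$. In that iteration, let $i\notin\mathcal T$ maximize $|x_i^\star|$. Then $i\in\mathcal S$ and $\|\mathbf x^\star|_{\mathcal T^c}\|_1\le s|x_i^\star|$. Taking $\boldsymbol\nu$ equal to $1$ on $\mathcal S$ and $1/n$ elsewhere gives a feasible point of (3) with value $f(\mathbf x^\star)$. Since $i$ was not selected,

$$\Gamma\le F_i\le f(\mathbf x^\star)+\varepsilon .$$

By Lemma 3, the candidate of this iteration has cost at most $f(\mathbf x^\star)+\varepsilon$. The candidates do not depend on $\mathbf x^\star$, so we may take the infimum over $\mathbf x^\star$. ■

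*Proof of Theorem 2:* Put

$$t=34qs^2,\qquad L=\Big\lceil\frac{64qs^2}{\tau^2}\Big\rceil,\qquad r=\Big\lceil\frac{32}p\Big(\frac{260s^2}{\tau^2}\log n+t\log\frac9\tau\Big)\Big\rceil .$$

Using $\log(9/\tau)\le54/(\sigma p)$, we see that both $t+L+q$ and the right side of (5) are at most $k$ when $C$ is large. By Theorem 1, it suffices to bound the probability that $\|\mathbf A\|_{\max}\le1$ and the $(q,r,\tau)$-HDP fails. We may assume $q\le n$ and $r\le m$, since the property is vacuous otherwise.

*Step 1: reduction to finitely many matrices.* Suppose that $\|\mathbf A\|_{\max}\le1$ and that $\mathcal R,\mathcal I,\mathcal T,\mathbf W$ violate (4). Let $\mathbf W^0$ be $\mathbf W$ with the rows in $\mathcal I\cup\mathcal T$ set to zero. As $\|\mathbf W^0\|_1\le8sq$, it is the mean of a random matrix that is either zero or has a single nonzero entry $\pm8sq$, located in a row outside $\mathcal I\cup\mathcal T$. The average $\mathbf W'$ of $L$ independent copies satisfies

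$$\mathbb E\|\mathbf A_{\mathcal R,:}(\mathbf W'-\mathbf W^0)\|_{\mathrm F}^2\le64s^2q^2r/L\le\tau^2qr .$$

By the Cauchy–Schwarz inequality, some realization has $\|\mathbf A_{\mathcal R,:}(\mathbf W'-\mathbf W^0)\|_1\le\tau qr$. Hence $\mathbf A_{\mathcal R,\mathcal I}$ is within $\ell_1$-distance $2\tau qr$ of the affine space

$$\mathcal Y=\{-\mathbf A_{\mathcal R,:}\mathbf W'-\mathbf A_{\mathcal R,\mathcal T}\mathbf U:\ \mathbf U\in\mathbb R^{|\mathcal T|\times q}\}.$$

The nearby point of $\mathcal Y$ has $\ell_1$-norm at most $qr+2\tau qr\le2qr$. The matrix $\mathbf W'$ belongs to a deterministic family of at most $(2nq+1)^L\le n^{4L}$ matrices.

*Step 2: one fixed choice.* Fix $\mathcal R,\mathcal I,\mathcal T,\mathbf W'$. Let $\mathcal J$ consist of $\mathcal T$ and the indices of the nonzero rows of $\mathbf W'$. Then $\mathcal J\cap\mathcal I=\emptyset$ and $|\mathcal J|\le t+L$. Condition on $\mathbf A_{\mathcal R,\mathcal J}$, which determines $\mathcal Y$.

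The space $\mathcal Y$ has dimension at most $qt$, and its points of norm at most $2qr$ form a set of diameter at most $4qr$. By volume comparison, this set has a $\tau qr$-net of size at most $(9/\tau)^{qt}$. The event in Step 1 implies that some net point $\mathbf Y$ satisfies

$$\|\mathbf A_{\mathcal R,\mathcal I}-\mathbf Y\|_1\le3\tau qr=\sigma pqr/2 .$$

In that case at most $pqr/2$ entries of $\mathbf A_{\mathcal R,\mathcal I}-\mathbf Y$ have magnitude at least $\sigma$.

Fix a net point and reveal the $qr$ entries of $\mathbf A_{\mathcal R,\mathcal I}$ one at a time. The rows are independent, and fewer than $t+L+q\le k$ entries of the current row are known at each step. Each difference therefore has magnitude at least $\sigma$ with conditional probability at least $p$. The number of such differences stochastically dominates a $\mathrm{Binomial}(qr,p)$ variable. By Chernoff's bound, it is at most $pqr/2$ with probability at most $e^{-pqr/8}$.

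*Step 3: union bound.* There are at most $m^r$ choices of $\mathcal R$, $n^q$ of $\mathcal I$, and $n^{2t}$ of $\mathcal T$. The logarithm of the failure probability is thus at most

$$r\log m+(q+2t+4L)\log n+qt\log(9/\tau)-pqr/8 .$$

The first term is at most $pqr/32$ by the choice of $q$. Since $\tau\le1/6$, we have $q+2t+4L\le260qs^2/\tau^2$, so the next two terms total at most $pqr/32$ by the choice of $r$. The failure probability is at most $e^{-pqr/16}\le m^{-2r}\le(mn)^{-s^2}$. ■

*Proof of Corollary 1:* A Gaussian variable of variance at least $\sigma^2$ gives mass less than $0.7$ to any interval of length $2\sigma$. In the first two cases, the relevant conditional laws are Gaussian with variance at least $\sigma^2$. In the second case this is because the conditional variance is a Schur complement in a principal submatrix of $\boldsymbol\Sigma$.

Put $B=1+\sigma\sqrt{6\log mn}$ in the first case and $B=\sqrt{6\log mn}$ in the second. Then $\Pr(\|\mathbf A\|_{\max}>B)\le(mn)^{-2}$, and Theorem 2 applies to $\mathbf A/B$ with parameters $(\sigma/B,0.3)$.

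In the third case, no open interval of length $2$ contains both $1$ and $-1$, so the rows are $(1,p)$-unpredictable at every order. ■

*Proof of Theorem 3:* As in [13, 14], we regress the first coordinate of each sample on the others. The additional work is to hide the samples in a nearly Gaussian design and to cancel the influence of the other rows. Put

$$k=s^{2-\gamma},\qquad h=\lceil s^{2-\gamma/2}\rceil,\qquad n=\lceil s^{2-\gamma/4}\rceil,\qquad m=hs^3 .$$

Conjecture 1 applies with $\delta=\gamma/4$. Let the $h$ samples be the rows of $\mathbf B\in\mathbb R^{h\times(n+1)}$. Call the isotropic case *null* and the other case *planted*.

*The design.* Divide $[m]$ into $h$ blocks of $s^3$ rows. In each block, pick a uniformly random row and place one sample there: its first coordinate becomes $y_j$ and the rest become $\mathbf a_j$. Fill the set $\mathcal U$ of remaining rows with independent standard Gaussian vectors.

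In the planted case, given $\mathbf x^\star$, an inserted row has covariance $\mathbf I-\mathbf x^\star\mathbf x^{\star\mathrm T}/(s+2)$. Its density ratio $\Lambda$ with respect to $N(\mathbf 0,\mathbf I)$ is at most $\sqrt{(s+2)/2}\le s$ for $s\ge2$. The density ratio of a block is the average of $\Lambda$ over its $s^3$ rows, which has second moment at most $1+s^{-2}$ under the standard Gaussian law. The $\chi^2$-divergence of $\mathbf A$ from a standard Gaussian matrix is therefore at most $(1+s^{-2})^h-1=o(1)$. So with probability $1-o(1)$, the matrix $\mathbf A$ is one on which the supposed algorithm works for every $\mathbf y$.

*The responses.* Compute a vertex $\boldsymbol\xi$ of the polytope $\{\boldsymbol\xi\in[-1,1]^{\mathcal U}:\sum_j\xi_j\mathbf a_j=\mathbf 0\}$. All but at most $n$ of its entries are $\pm1$. Round its entries independently to signs $\zeta_j$ with means $\xi_j$, and put

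$$\mathbf g=\sum_{j\in\mathcal U}\zeta_j\mathbf a_j=\sum_{j\in\mathcal U}(\zeta_j-\xi_j)\mathbf a_j .$$

With probability $1-o(1)$, the entries of these rows are $O(\sqrt{\log s})$, and Hoeffding's inequality gives $\|\mathbf g\|_\infty=O(\sqrt n\log s)$. Thus

$$\sqrt k\,\|\mathbf g\|_\infty=O(s^{2-5\gamma/8}\log s)=o(h). \tag{12}$$

Let $H=n\|\mathbf A\|_{\max}$ and set $y_j=-\zeta_jH$ for $j\in\mathcal U$. On these rows $|\mathbf a_j^{\mathrm T}\mathbf x-y_j|\ge H+\zeta_j\mathbf a_j^{\mathrm T}\mathbf x$. Therefore

$$Q(\mathbf x):=\|\mathbf A\mathbf x-\mathbf y\|_1-|\mathcal U|H\ \ge\ \|\mathbf B(-1,\mathbf x)\|_1+\mathbf g^{\mathrm T}\mathbf x, \tag{13}$$

with equality when $\|\mathbf x\|_\infty\le1$. Run the algorithm on $(\mathbf A,\mathbf y)$, and answer "planted" exactly when $\|\widehat{\mathbf x}\|_0\le k$ and $Q(\widehat{\mathbf x})\le0.7h$.

*The planted case.* The entries of $\mathbf B(-1,\mathbf x^\star/2)$ are independent centered Gaussians of variance

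$$1+\frac s4-\frac{(1+s/2)^2}{s+2}=\frac12 .$$

Their absolute values sum to $(\pi^{-1/2}+o(1))h$ with probability $1-o(1)$. The vector $\mathbf g$ is independent of $\mathbf x^\star$, so $\mathbb E[(\mathbf g^{\mathrm T}\mathbf x^\star)^2\mid\mathbf g]\le s\|\mathbf g\|_\infty^2$, which is $o(h^2)$ by (12). Equality in (13) now gives $Q(\mathbf x^\star/2)\le0.6h$ with probability $1-o(1)$. The algorithm then returns a $k$-sparse vector with $Q(\widehat{\mathbf x})\le0.6h+1$, and the answer is correct.

*The null case.* By [21, Lemma 2.1], for a standard Gaussian $\mathbf B$ with $h$ rows and any set $\mathcal K$ of unit vectors,

$$\mathbb E\sup_{\mathbf v\in\mathcal K}\Big|\frac{\|\mathbf B\mathbf v\|_1}h-\sqrt{2/\pi}\Big|\le\frac4{\sqrt h}\,\mathbb E\sup_{\mathbf v\in\mathcal K}|\mathbf e^{\mathrm T}\mathbf v|,\qquad\mathbf e\sim N(\mathbf 0,\mathbf I).$$

For the $(k+1)$-sparse unit vectors, the right side is $O(\sqrt{k\log n/h})=o(1)$. By Markov's inequality, (12), and (13), with probability $1-o(1)$ every $k$-sparse $\mathbf x$ satisfies

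$$Q(\mathbf x)\ge\big(\sqrt{2/\pi}-o(1)\big)\,h\,\sqrt{1+\|\mathbf x\|_2^2}>0.7h .$$

The answer is then correct whatever the algorithm returns. The test runs in polynomial time and succeeds with probability $1-o(1)$ in both cases, contradicting Conjecture 1. ■
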